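\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,sectsty}
\allsectionsfont{\centering\normalfont\scshape}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\bto}{\overset{d^*}{\rightarrow}_p}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large HOW MANY PARAMETERS CAN THE FIXED INTENSITY BOOTSTRAP HANDLE?}\medskip

{\large Sharp thresholds for Hawkes models at the Poisson null}\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The fixed intensity bootstrap (FIB) of Cavaliere, Lu, Rahbek and St\ae rk-\O stergaard is known to be valid for regular point process models of fixed dimension. We determine how far this extends when a Hawkes model is fitted to Poisson data on $[0,T]$, using a signed histogram kernel with $d\to\infty$ bins and memory $L\geq1$. Both $d$ and $L$ may be as large as $T^{1-\epsilon}$. With the null imposed, the FIB likelihood ratio test is valid if and only if $L\sqrt d=o(T)$. The FIB distribution of the estimated jump size of the intensity is valid if and only if $dL=o(T)$. We find the limiting errors at and beyond both thresholds. The same thresholds hold for the unrestricted FIB if $d\le T^{1/2-\epsilon}$. With fixed memory, therefore, the FIB test tolerates nearly as many parameters as events, while the chi-squared approximation fails at $d\asymp T^{2/3}$. With growing memory the ranking can be reversed. The proofs expand the likelihood ratio to arbitrary order and bound separately the terms that are lost by fixing the intensity.
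\end{abstract}

\section{Introduction}

The kernel of a Hawkes process is often modelled as a step function with many steps, so that its shape need not be specified in advance; see Reynaud-Bouret and Schbath (2010). Classical approximations are then doubtful, and the bootstrap is a natural alternative. A convenient scheme is the `fixed intensity bootstrap' (FIB) of Cavaliere, Lu, Rahbek and St\ae rk-\O stergaard (2023) [CLRS]. It draws events from a Poisson process with the fitted intensity path, and never lets these events act on the intensity. CLRS prove that the FIB is valid for the maximum likelihood estimator (MLE) and the likelihood ratio (LR) test, under fewer conditions than they use for the recursive bootstrap. Bonnet, Dion-Blanc and Sadeler Perrin (2024) have since used it for tests in marked Hawkes models.

The theory in CLRS keeps the model fixed as the time span $T$ grows. The FIB and the classical approximations then have the same limits, so the theory cannot show what the FIB gains, or what is lost by fixing the intensity. We know of no theory for the FIB in models of growing dimension. Here we take a histogram kernel with $d\to\infty$ bins on $(0,L]$, where $L\ge1$ and $\max(d,L)\le T^{1-\epsilon}$. We work throughout at the null of no excitation, and allow coefficients of either sign, so that the null is an interior point. We make three contributions in this setting.

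The first is the exact range of validity of the FIB test with the null imposed. The FIB reproduces a Bartlett term of order $d^2/T$ in the LR statistic, but it misses a feedback term asymptotic to $-dL/(6T)$. It is valid if and only if $L\sqrt d=o(T)$, and its rejection probability tends to zero if $L\sqrt d/T\to\infty$.

The second is a lower threshold for the estimator. The estimated jump size of the intensity is displaced by about $\frac12\sqrt{dL/T}$ standard errors, and its FIB counterpart is not. The FIB is valid for this parameter if and only if $dL=o(T)$. For $d\le T^{1/2-\epsilon}$, both thresholds also apply to the unrestricted FIB, on which percentile intervals are based.

The third is a comparison with the chi-squared approximation. For fixed $L$, the FIB test is valid for all $d\le T^{1-\epsilon}$, whereas the chi-squared approximation requires $d=o(T^{2/3})$. For bins containing three events on average, it is the FIB that requires $d=o(T^{2/3})$, while the chi-squared approximation holds at least for $d=o(T^{3/4})$.

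The rate $T^{2/3}$ is familiar for chi-squared approximations with independent data; see Portnoy (1988) and He, Meng, Zeng and Xu (2021). The work closest to our mechanism is Mikusheva and S\o lvsten (2024), who show that feedback combined with many regressors gives least squares a first-order bias. Their regressors are a strictly exogenous part plus linear feedback over finitely many periods, whereas ours are generated entirely by the responses. Fixed-design bootstraps are known to miss the incidental parameter bias in dynamic panels (Gon\c calves and Kaffo, 2015), and to work in nonparametric autoregression (Neumann and Kreiss, 1998). Our thresholds locate the boundary between these two kinds of behaviour within one model. As to technique, counting solutions of linear equations is standard for moments of random Toeplitz matrices (Bryc, Dembo and Jiang, 2006), and our leading constants come from a Bartlett calculation in the manner of Lawley (1956). The main new tool is Lemma~\ref{count}, which controls the feedback terms at every order.

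\subsection*{Structure of the paper}

Section 2 introduces the model and Section 3 the bootstrap. Section 4 states the thresholds, Section 5 compares the FIB with the chi-squared approximation, and Section 6 concludes. The theorems are proved in the Appendix.

\subsection*{Notation}

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms, $\I(\cdot)$ for an indicator, $\Phi$ for the standard normal distribution function, and $z_\alpha:=\Phi^{-1}(1-\alpha)$. The symbols $P^*$ and $E^*$ are conditional on the data, and $\bto$ is conditional weak convergence in probability. The symbols $E$, $O_p$ and $o_p$ refer to the joint law of the data and the bootstrap sample. Integrals over $t$ run over $[0,T]$ unless stated otherwise.

\section{Likelihood-based analysis with a histogram kernel}

\subsection{The model}

A point process $N$ is observed on $[-L,T]$. Let $\delta:=L/d$, and let $e_b:=\delta^{-1/2}\I_{((b-1)\delta,b\delta]}$ for $b=1,\dots,d$. The Hawkes intensity is
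\[
\lambda(t;\theta)=\mu+\sum_{t_i<t}\gamma(t-t_i),\qquad \gamma=\sum_{b=1}^d\theta_be_b .
\]
Each event makes it jump by $\gamma(0+)=\theta_1/\sqrt\delta$. Put $dM(t):=dN(t)-dt$ and define $X=(X_0,\dots,X_d)'$ by
\[
X_0(t):=1,\qquad X_b(t):=\int_{\mathbb R} e_b(t-x)\,dM(x).
\]
Writing $\mu=1+\theta_0-\int\gamma$, we obtain $\lambda(t;\theta)=1+\theta'X(t)$ with $\theta=(\theta_0,\dots,\theta_d)'$. Negative coefficients describe inhibition, and the intensity is truncated at zero.

\bigskip\noindent\textsc{Assumption 1}

\smallskip\noindent(a) $N$ is a Poisson process of unit rate, so the true value is $\theta=0$.

\smallskip\noindent(b) As $T\to\infty$, $d\to\infty$, $L\geq1$, and $\max(d,L)\le T^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$.

\bigskip The unit rate is a choice of time scale. Under (a), $X_1(t),\dots,X_d(t)$ are independent standardized Poisson counts, and $E(XX')=I$. We shall use
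\[
q:=\max(d,L)/T\to0,\qquad m:=\min(d,L),\qquad\text{so that}\quad qm=dL/T .
\]

\subsection{Likelihood-based estimation}

The MLE $\hat\theta$ maximizes
\[
\ell_T(\theta):=\int\log\lambda(t;\theta)\,dN(t)-\int\lambda(t;\theta)\,dt
\]
over the convex set $\Theta_T:=\{\theta:1+\theta'X(t)>0\text{ on }[0,T]\}$, where truncation plays no role. The LR statistic for $\theta=0$ is $LR_T:=2(\ell_T(\hat\theta)-\ell_T(0))$. The proofs show that all maximizers used below exist and are unique with probability tending to one.

\section{The bootstrap}

Given a bootstrap true value $\theta^*$, the parametric FIB of CLRS is as follows.

\bigskip\noindent\textsc{Algorithm 1 (FIB)}

\smallskip\noindent(i) Given the data, draw a Poisson process $N^*$ on $[0,T]$ with intensity $\lambda(t;\theta^*)$.

\smallskip\noindent(ii) Keeping $X$ as computed from $N$, let $\hat\theta^*$ maximize over $\Theta_T$
\[
\ell_T^*(\theta):=\int\log\lambda(t;\theta)\,dN^*(t)-\int\lambda(t;\theta)\,dt .
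\]

\noindent(iii) Set $LR_T^*:=2(\ell^*_T(\hat\theta^*)-\ell_T^*(\theta^*))$.

\bigskip The restricted FIB uses $\theta^*=0$, and the unrestricted FIB uses $\theta^*=\hat\theta$. The bootstrap errors are
\begin{align*}
\Delta_T&:=\sup_x|P^*(LR_T^*\le x)-P(LR_T\le x)|,\\
\Delta_{T,b}&:=\sup_x|P^*(\hat\theta_b^*-\theta_b^*\le x)-P(\hat\theta_b\le x)| .
\end{align*}
We call the FIB valid for a statistic if its error tends to zero in probability.

\section{Validity and failure of bootstrap inference}

\subsection{The likelihood ratio test}

\begin{theorem}\label{thLR}
Under Assumption 1, consider the restricted FIB. There are constants
\[
B_T=\frac{d^2}{2T}+\frac{d^2}{6LT}+O(q+q^2d),\qquad F_T=\frac{dL}{6T}\bigl(1+O(q+d^{-1})\bigr),
\]
and variables $\zeta_T\dto\mathcal N(0,1)$ and $\zeta_T^*\bto\mathcal N(0,1)$, such that
\begin{align}
LR_T&=d+B_T-F_T+\sqrt{2d}\,\zeta_T+O_p(\sqrt q\,dL/T),\label{LR}\\
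LR_T^*&=d+B_T+\sqrt{2d}\,\zeta_T^*+O_p(\sqrt q\,dL/T).\label{LRs}
\end{align}
If $L\sqrt d/T\to\tau\in[0,\infty]$, then
\[
\Delta_T\to_p2\Phi\Bigl(\frac{\tau}{12\sqrt2}\Bigr)-1,
\]
and the FIB test of nominal level $\alpha$ has limiting rejection probability $1-\Phi(z_\alpha+\tau/(6\sqrt2))$. In particular, the FIB is valid for $LR_T$ if and only if $L\sqrt d=o(T)$.
\end{theorem}

\begin{remark}\mbox{}

\noindent(i) When $d$ is close to $T$, the bound $O(q^2d)$ on the unspecified part of $B_T$ far exceeds the scale $\sqrt d$. This does not affect validity, because the same $B_T$ appears in \eqref{LR} and \eqref{LRs}.

\smallskip\noindent(ii) Failure does not require many parameters. For any small $a>0$, the choice $d\sim T^a$, $L=T^{1-a/2}$ gives $\tau=1$.

\smallskip\noindent(iii) The failure is due to fixing the intensity. The restricted recursive bootstrap recomputes $X$ from the bootstrap events, and so reproduces the null law exactly, given the events before time zero.\hfill$\square$
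\end{remark}

\subsection{The estimator}

\begin{theorem}\label{thMLE}
Under Assumption 1, consider the restricted FIB. For any sequence $b\in\{1,\dots,d\}$,
\begin{equation}\label{MLE}
\sqrt T\hat\theta_b=Z_b-\tfrac12\sqrt{dL/T}\;\I(b=1)+O_p\bigl(\sqrt q\,(1+\sqrt{dL/T})\bigr),
\end{equation}
where $Z_b\dto\mathcal N(0,1)$, while $\sqrt T(\hat\theta_b^*-\theta_b^*)\bto\mathcal N(0,1)$. If $dL/T\to\sigma\in[0,\infty]$, then
\[
\Delta_{T,1}\to_p2\Phi(\sqrt\sigma/4)-1 .
\]
Thus $dL=o(T)$ is sufficient for validity for each kernel coefficient, and it is necessary for the jump size $\gamma(0+)$.
\end{theorem}

\begin{remark}
The first bin is special for the following reason. The information entry $\int X_1X_c\,dt$ is a weighted count of pairs of events whose distance lies in bin $c-1$ or bin $c$. It is therefore correlated with the $c$th score, for every $c$, and these $d$ correlations accumulate. In the FIB the scores have mean zero given the information, so the correlations vanish.\hfill$\square$
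\end{remark}

\subsection{Estimated bootstrap true values}

In practice the rate is unknown under the null, and confidence intervals use the unrestricted FIB.

\begin{theorem}\label{thEst}
Let Assumption 1 hold.

\smallskip\noindent(i) Consider the LR test of $\theta_1=\dots=\theta_d=0$ with unknown rate. Let $N^*$ have rate $\hat\mu:=N(0,T]/T$, and compute the same statistic from $\ell_T^*$. All conclusions of Theorem~\ref{thLR} hold for this pair of statistics.

\smallskip\noindent(ii) If also $d\le T^{1/2-\epsilon}$, all conclusions of Theorems~\ref{thLR} and~\ref{thMLE} hold for the unrestricted FIB. If, in addition, $dL/T\to\sigma$, the percentile interval for $\gamma(0+)$ of nominal level $1-\alpha$ has limiting coverage
\[
\Phi(z_{\alpha/2}+\sqrt\sigma/2)-\Phi(-z_{\alpha/2}+\sqrt\sigma/2),
\]
which is zero for $\sigma=\infty$.
\end{theorem}

\section{Relation with the chi-squared approximation}

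Call the chi-squared approximation valid if $\sup_x|P(LR_T\le x)-P(\chi^2_{d+1}\le x)|\to0$. Its error is governed by $B_T-F_T$, and that of the FIB by $F_T$. Neither method dominates the other.

\begin{corollary}
Under Assumption 1, consider the restricted FIB.

\smallskip\noindent(i) If $L$ is fixed, the FIB is valid for $LR_T$ and for each kernel coefficient. The chi-squared approximation is valid if and only if $d=o(T^{2/3})$.

\smallskip\noindent(ii) If $L=3d$, the FIB is valid for $LR_T$ if and only if $d=o(T^{2/3})$. The chi-squared approximation is valid whenever $d=o(T^{3/4})$.
\end{corollary}

Both parts follow from Theorems~\ref{thLR} and~\ref{thMLE}. In (i), $dL/T\to0$ and $B_T\asymp d^2/T$. In (ii), the leading terms of $B_T$ and $F_T$ cancel, and what remains of $B_T-F_T$ and of the error in \eqref{LR} is $O_p(q+q^{3/2}d)$.

\section{Conclusions}

In the model studied here, the FIB captures the distortion caused by many parameters and misses the one caused by feedback. Its limits depend on dimension and memory together: they are $L\sqrt d\asymp T$ for the LR test and $dL\asymp T$ for the jump size. Any extension of the validity theorem of CLRS that covers these models must respect both bounds.

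Our sufficiency results are confined to the Poisson null, and the constants are specific to the histogram basis. We have not treated a non-zero true kernel, the unrestricted FIB for $d$ of order $\sqrt T$ or more, or estimation under sign constraints.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bonnet, A., C. Dion-Blanc and M. Sadeler Perrin (2024). Testing procedures based on maximum likelihood estimation for marked Hawkes processes. arXiv:2410.05008.

Bryc, W., A. Dembo and T. Jiang (2006). Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.} 34, 1--38.

Cavaliere, G., Y. Lu, A. Rahbek and J. St\ae rk-\O stergaard (2023). Bootstrap inference for Hawkes and general point processes. \emph{J. Econometrics} 235, 133--165. arXiv:2104.03122.

DiCiccio, T., P. Hall and J. Romano (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.

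Gon\c calves, S. and M. Kaffo (2015). Bootstrap inference for linear dynamic panel data models with individual fixed effects. \emph{J. Econometrics} 186, 407--426.

He, Y., B. Meng, Z. Zeng and G. Xu (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108, 741--748.

Lawley, D. N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika} 43, 295--303.

Mikusheva, A. and M. S\o lvsten (2024). Linear regression with weak exogeneity. arXiv:2308.08958.

Neumann, M. H. and J.-P. Kreiss (1998). Regression-type inference in nonparametric autoregression. \emph{Ann. Statist.} 26, 1570--1613.

Peccati, G. and M. S. Taqqu (2008). Central limit theorems for double Poisson integrals. \emph{Bernoulli} 14, 791--821.

Peccati, G. and M. S. Taqqu (2011). \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

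Reynaud-Bouret, P. and S. Schbath (2010). Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38, 2781--2822.
\par\endgroup

\appendix
\section*{Appendix}

Section A develops moment bounds and central limit theorems. Section B expands the likelihood, and Section C proves the theorems.

We treat the data and the restricted FIB together. Let $N^\circ$ denote either $N$ or the independent unit Poisson process $N^*$, and put $dM^\circ:=dN^\circ-dt$ and
\[
S:=\int X\,dM^\circ,\qquad Z:=S/\sqrt T,\qquad J:=\int XX'\,dt,\qquad H:=\int XX'\,dN^\circ .
\]
Constants $C$ may depend on $\epsilon$ and on the graph or moment considered, but not on $(d,L,T)$.

\section{Auxiliary results}

\subsection{Graphs and diagrams}

Consider a finite graph $\mathcal G$ with $n$ edges, whose components are trees or cycles and which has no isolated vertex. Give each edge an index in $\{0,\dots,d\}$. A vertex whose edges have indices $a_1,\dots,a_k$ is of one of three types, and carries the corresponding factor:
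\begin{center}
\begin{tabular}{lll}
\emph{response} & $k\ge1$ & $\int X_{a_1}\cdots X_{a_k}\,dM^\circ$,\\[2pt]
\emph{centred} & $k=2$ & $\int(X_{a_1}X_{a_2}-\I(a_1=a_2))\,dt$,\\[2pt]
\emph{plain} & $k\ge3$ & $\int X_{a_1}\cdots X_{a_k}\,dt$.
\end{tabular}
\end{center}
Response and centred vertices are called \emph{active}. Every leaf is a response vertex. Let $U(\mathcal G)$ be $T^{-n}$ times the product of the factors, summed over all indices. Write $s_v$ for the integration variable at the vertex $v$.

Call an edge \emph{blank} if its index is $0$, and \emph{full} otherwise. Summing over the index of a full edge $vw$ gives $\iint K(s_v-x,s_w-y)\,dM(x)\,dM(y)$, where
\begin{equation}\label{K}
0\le K(x,y):=\sum_{b=1}^de_b(x)e_b(y)\le\delta^{-1}\I(0<x,y\le L,\ |x-y|\le\delta).
\end{equation}
Each end of a full edge thus carries a factor $dM$, which we call a \emph{design slot} of the vertex at that end. Each response vertex also carries a factor $dM^\circ$, its \emph{response slot}.

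The cumulant measures of $M$ of order at least two are Lebesgue measure on the diagonal. The moment--cumulant formula (Peccati and Taqqu, 2011) therefore expresses $EU(\mathcal G)$ as a finite sum over \emph{diagrams}. A diagram is a choice of blank edges together with a partition of the slots into \emph{blocks} of size at least two. Its \emph{value} is $T^{-n}$ times the Lebesgue integral of the product of the kernels $K$, with the variables in each block identified. Centring removes exactly the diagrams in which some centred vertex has two blank edges, or has two slots that form a block by themselves. We discard diagrams of value zero.

A diagram is \emph{mixed} if some block contains both a design slot and a response slot. All diagrams contribute when $N^\circ=N$. By independence, exactly the unmixed ones contribute when $N^\circ=N^*$, and they have the same values.

A diagram has one variable for each block and one for each non-response vertex. The \emph{lag} of a design slot at $v$ is the linear form $s_v-x$, where $x$ is the variable of the slot's block. By \eqref{K}, all lags can be positive simultaneously. Hence no lag is the zero form, and no two lags are opposite. The \emph{equation} of a full edge states that its two lags are equal.

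\emph{Clusters} are the classes of the equivalence relation on vertices generated by having slots in a common block. Each variable belongs to one cluster. Contracting the clusters turns $\mathcal G$ into a multigraph $\bar{\mathcal G}$, and the diagram is \emph{linked} if $\bar{\mathcal G}$ is connected. The joint cumulant of the functionals of the components of $\mathcal G$ is the sum over linked diagrams.

Let $n_0,n_1,n_v,n_a,n_c,n_x$ be the numbers of blank edges, full edges, vertices, active vertices, clusters and variables. Let $\rho$ be the rank of the equations, and set
\[
r:=n-n_c,\qquad\beta:=n_c-\rho-n_0,\qquad\nu:=n_x-\rho-n .
\]

\begin{lemma}\label{vol}
For $d\ge1$ and $1\le L\le T$, the value of a diagram is $T^{-r}w\,(1+O(L/T))$, where $w=w(d,L)$ does not depend on $T$. Moreover,
\[
0\le T^{-r}w\le Cq^r(d/m)^\beta m^\nu,\qquad r\ge n-n_v+n_a/2 .
\]
\end{lemma}

\begin{proof}
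In each cluster take the position of one vertex as origin. The integrand depends only on the remaining $n_x-n_c$ relative coordinates, which are $O(L)$ on its support. Given these, each origin ranges over an interval of length $T-O(L)$. This gives the first claim, with $w$ the integral over the relative coordinates.

On the support, $\rho$ independent linear forms in these coordinates are bounded by $\delta$. Therefore
\[
T^{-r}w\le CT^{-r}L^{n_x-n_c-\rho}\delta^{\rho-n_1}
=C(d/T)^r(d/L)^\beta L^\nu=C(L/T)^rd^\nu\delta^{n_x-n-n_1}.
\]
For $\delta\le1$ use the middle expression. For $\delta>1$ use the last one, together with $n_x\le n+n_1$. To see this inequality, let $k$ be the number of response vertices. Then $n_x\le(2n_1+k)/2+n_v-k$, and $n_v-k/2\le n$ because every tree has at least two leaves.

Finally, every active vertex shares a block with another vertex. For a response vertex this holds because lags are non-zero, and for a centred vertex it holds by centring. Hence $n_c\le n_v-n_a/2$.
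\end{proof}

\begin{lemma}\label{count}
Consider a linked diagram on a graph with $g$ components.

\noindent(i) We have $\beta\le1$ and $\nu\le g$.

\noindent(ii) If $\mathcal G$ is a tree and the diagram is mixed, then $\beta\le0$.

\noindent(iii) If $\mathcal G$ consists of two trees and $\nu=2$, then $\beta\le0$ and $r\ge3$.

\noindent(iv) If $\mathcal G$ consists of $g\ge2$ disjoint full edges, then $\nu\le g/2$.
\end{lemma}

\begin{proof}
\emph{The bound on $\beta$.} Lags in different clusters involve disjoint variables. So the edges occurring in a linear relation among the equations cannot meet any cluster exactly once. In particular, the equations of a forest in $\bar{\mathcal G}$ are independent. Deleting the blank edges leaves at most $n_0+1$ components of $\bar{\mathcal G}$. Hence $\rho\ge n_c-n_0-1$, that is, $\beta\le1$.

Suppose $\beta=1$. Then every blank edge is a bridge of $\bar{\mathcal G}$, and the equations of any maximal forest of full edges span all the equations. Take a simple cycle of $\bar{\mathcal G}$, allowing lengths one and two. Remove one edge and extend the rest to such a forest. The equation of the removed edge satisfies a linear relation with those of the forest, and by the previous paragraph the relation is supported exactly on the cycle. The two lags meeting at any cluster of the cycle are therefore proportional. They are differences of two variables and are not opposite, so they are equal. We have shown:
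\begin{quote}
(R) If $\beta=1$, two slots at which a simple cycle of $\bar{\mathcal G}$ enters and leaves a cluster lie in the same block, and their vertices have the same variable.
\end{quote}

\emph{Part (ii).} Suppose $\beta=1$, and let $v\neq w$ lie in one cluster. Cut the tree path from $v$ to $w$ at each visit to that cluster. Each portion is a closed trail in $\bar{\mathcal G}$. Erasing the loops in its interior gives a simple cycle with the same first and last edges. By (R), the endpoints of each portion have the same variable, and hence so do $v$ and $w$. A block containing the response slot of $w$ and a design slot of $v$ would then give a zero lag, as it would if $v=w$. So the diagram is unmixed.

\emph{The bound on $\nu$.} Form a multigraph $\Gamma$ whose nodes are the blocks, and in which each full edge joins the blocks of its two slots. Call a component of $\Gamma$ \emph{anchored} if it contains a response slot, and \emph{free} otherwise. Deleting the blank edges cuts $\mathcal G$ into at most $n_0+g$ \emph{pieces}. A solution of the equations is determined by:
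\begin{quote}
(a) the position of one vertex in each piece;\\
(b) the block variables in the free components;\\
(c) the block variables in each anchored component, up to a common shift.
\end{quote}
Indeed, (b) and (c) give the increment along each edge of $\Gamma$. By the equation of that edge $vw$, this increment is $s_v-s_w$. Together with (a) this gives every $s_v$, and the response slots then fix the shifts in (c).

All degrees in a free component are at least two, so it has no more nodes than edges. An anchored component has at most one node more than it has edges. Thus (b) and (c) comprise at most $n_1$ coordinates. The solution space has dimension $n_x-\rho\le n_0+g+n_1$, which completes (i).

\emph{Part (iii).} If $\nu=2$, all these inequalities are equalities. So free components are cycles, anchored components are trees, and the data (a)--(c) can be prescribed arbitrarily. In particular, the increments are constrained only by summing to zero around each free cycle. Call a free cycle \emph{shared} if it has edges from both trees of $\mathcal G$.

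Let $v,w$ be response vertices whose response slots lie in the same anchored component. Then $s_v-s_w$ is the sum of the increments along the path between their blocks in $\Gamma$. It does not depend on (a), so $v$ and $w$ lie in the same piece. Hence $s_v-s_w$ is also the sum of the increments along the path $[v,w]$ in $\mathcal G$. Comparing the two sums, $[v,w]$ contains every edge of the path in $\Gamma$, and contains all or none of the edges of each free cycle. In particular, it has no edge of a shared cycle.

Every leaf of an anchored component contains a response slot, since blocks have size at least two. So the paths just considered cover all edges of the component. We conclude:
\begin{quote}
(S) The vertices having a slot in a given anchored component are connected in $\mathcal G$ by paths that use no edge of a shared cycle.
\end{quote}

Since the diagram is linked, some block $\mathcal B$ has slots from both trees. By (S), it lies on a shared cycle. Delete one edge of this cycle from each tree. This leaves four subtrees, each containing a leaf of $\mathcal G$. The response slot of that leaf shares a block with another vertex, which by (S) lies in the same subtree. These four pairs of vertices, and the pair joined by $\mathcal B$, form a forest. Thus $n_c\le n_v-5$, and $r=n_v-2-n_c\ge3$.

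Suppose now that $\beta=1$. The shared cycle is a closed trail in $\bar{\mathcal G}$. If it visited a cluster twice, a proper portion of it would be a simple cycle whose end slots lie in different blocks, contrary to (R). So it is simple. By (R), the two vertices with slots in $\mathcal B$ have the same variable. They are distinct, so their response slots lie in one block. This contradicts (S).

\emph{Part (iv).} There are $4g$ slots, and the $n_x$ variables are the blocks. A linear relation among the equations assigns a coefficient to each edge, so that a signed sum of coefficients over the slots of each block vanishes. Fix the coefficient of one edge. Order the blocks so that each contains a slot of that edge or of an edge already met. In a block $\mathcal B$, prescribing $|\mathcal B|-2$ further coefficients determines the last. Therefore
\[
g-\rho\le1+\sum_{\mathcal B}(|\mathcal B|-2)=1+4g-2n_x,
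\]
or $2(n_x-\rho)\le3g+1-\rho$. This proves (iv) when $\rho\ge1$. If $\rho=0$, the four slots of each edge occupy just two blocks. Linkage then gives $n_x\le g+1$, so $\nu\le1$.
\end{proof}

For a tree with $j$ active vertices, the two lemmas give $r\ge j/2-1$ and
\begin{equation}\label{tree}
T^{-r}w\le Cq^rd\quad\text{for all diagrams},\qquad T^{-r}w\le Cq^rm\quad\text{for mixed diagrams}.
\end{equation}

\subsection{The design and the score}

\begin{lemma}\label{design}
Under Assumption 1, $\|H/T-I\|+\|J/T-I\|=o_p(1)$ and $\tr J/T=d+o_p(\sqrt d)$. For each $\eta>0$, with probability tending to one, $\sup_t|X(t)|^2\le T^\eta d$ and $X$ is a step function on $[0,T]$ whose steps have length at least $T^{-5}$.
\end{lemma}

\begin{proof}
For $p\ge2$, $\tr(H/T-I)^{2p}$ and $\tr(J/T-I)^{2p}$ are sums of functionals of cycles with $2p$ active vertices. By Lemmas~\ref{vol} and~\ref{count}(i), their means are at most $Cq^pd$, which tends to zero for large $p$.

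For $b,c\geq1$, the cross-covariance function of $X_b$ and $X_c$ is a triangle of height one and area $\delta$. The fourth cumulant of $X_b(0),X_c(0),X_b(s),X_c(s)$ is non-negative and integrates over $s$ to $\I(b=c)$. Hence
\begin{equation}\label{varJ}
\Var(J_{bc})\le T(\I(b=c)+2\delta),\qquad b\ge1,\ c\ge0 .
\end{equation}
So $\tr J/T$ has mean $d+1$ and variance at most $d^2(1+2\delta)/T\le3qd$.

The jumps of $X$ occur at the points $t_i+b\delta$, $0\le b\le d$, and $\delta\ge1/T$. The expected number of pairs of such points within $T^{-5}$ of each other, or of such points within $T^{-5}$ of $0$ or $T$, is $O(d^2T^{-4})$. This proves the claim about the steps. On that event, for any function $f$,
\begin{equation}\label{sup}
\sup_t|f(X(t))|\le T^5\int|f(X(t))|\,dt .
\end{equation}
Finally, $EX_b^{2p}\le C(1+\delta^{1-p})$ and $1/\delta\le d$, so Rosenthal's inequality gives $E|X|^{2p}\le Cd^p$. Apply \eqref{sup} and Markov's inequality with $p$ large.
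\end{proof}

\begin{lemma}\label{clt}
Let $\Pi$ be a Poisson process on $[0,T]$ with bounded positive intensity $\lambda$, and let $W:[0,T]\to\mathbb R^{d+1}$. Both $\lambda$ and $W$ are deterministic and may depend on $T$. Put $\Sigma:=\int WW'\lambda\,dt$ and $V:=\int W(d\Pi-\lambda\,dt)$. If $d\to\infty$, $\|\Sigma-I\|\to0$ and $h:=\sup|W|^2\to0$, then $(|V|^2-\tr\Sigma)/\sqrt{2d}\dto\mathcal N(0,1)$. Also $v'V\dto\mathcal N(0,1)$ for any sequence of unit vectors $v$.
\end{lemma}

\begin{proof}
The cumulants of $v'V$ of order $k\ge3$ are $O(h^{k/2-1})$, which gives the second claim. For the first, write
\[
|V|^2-\tr\Sigma=\sqrt{2d}\,I_2(f)+\int|W|^2(d\Pi-\lambda\,dt),\qquad f(s,t):=\frac{W(s)'W(t)}{\sqrt{2d}},
\]
where $I_2$ is the double Wiener--It\^o integral. The last integral has variance $O(hd)$.

We use Theorem 2 of Peccati and Taqqu (2008), after a time change to unit rate. For bounded symmetric kernels of bounded support, it gives $I_2(f)\dto\mathcal N(0,1)$ if $2\iint f^2\to1$ and if
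\[
\iint f^4,\qquad\int_t\Bigl(\int_sf(s,t)^2\Bigr)^2,\qquad\iint_{t,u}\Bigl(\int_sf(s,t)f(s,u)\Bigr)^2
\]
tend to zero, all integrals being against the intensity measure. Here $2\iint f^2=\tr\Sigma^2/d\to1$, and the three quantities are $O(h^2/d)$, $O(h/d)$ and $O(1/d)$.
\end{proof}

\begin{lemma}\label{score}
Under Assumption 1, each of $(|Z|^2-d)/\sqrt{2d}$ and $Z_b$ is asymptotically standard normal. When $N^\circ=N^*$, this holds conditionally on the data, in probability.
\end{lemma}

\begin{proof}
For $N^\circ=N^*$, use Lemmas~\ref{design} and~\ref{clt} with $W=X/\sqrt T$.

Let $N^\circ=N$. The claim for $Z_b$ follows from the martingale central limit theorem, since $J_{bb}/T\to_p1$ and $\sup|X|/\sqrt T\to_p0$. Next, $Q:=|Z|^2-Z_0^2$ is the functional of a single full edge, and $EQ=d$. For $g\ge2$, each diagram in its $g$th cumulant has $r\ge0$ and $T^{-r}w\le Cq^rd^{g/2}$, by Lemmas~\ref{vol} and~\ref{count}(i),(iv). That cumulant is therefore $\sum_{r=0}w+O(qd^{g/2})$.

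The sum does not depend on $T$, so we can evaluate it by letting $T\to\infty$ with $(d,L)$ fixed. Then $S$ has stationary, finitely dependent increments with all moments, so $Q$ converges to $\chi_d^2$ with all moments. The sum is thus $2^{g-1}(g-1)!\,d$. It follows that, under Assumption 1, the cumulants of $(Q-d)/\sqrt{2d}$ converge to those of $\mathcal N(0,1)$. Finally, $Z_0^2=O_p(1)$.
\end{proof}

\section{Expansion of the likelihood}

\subsection{Expansion to arbitrary order}

With $u:=\theta'X$ and a complex parameter $z$, define
\begin{align*}
\mathcal L_z(\theta):={}&-\tfrac12T\theta'\theta+\int\{\log(1+u)-u+\tfrac12u^2\}\,dt\\
&+z\Bigl\{\int\log(1+u)\,dM^\circ-\tfrac12\theta'(J-TI)\theta\Bigr\}.
\end{align*}
Then $\mathcal L_1$ is $\ell_T-\ell_T(0)$ or $\ell_T^*-\ell_T^*(0)$. The equation $\partial_\theta\mathcal L_z=0$ reads
\begin{equation}\label{rec}
T\theta=\int\frac{Xu^2}{1+u}\,dt+z\Bigl\{\int\frac{X}{1+u}\,dM^\circ-(J-TI)\theta\Bigr\}.
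\end{equation}
It has a unique formal solution $\theta(z)=\sum_{j\ge1}z^j\theta^{(j)}$. Put $u_j:=X'\theta^{(j)}$, and write $2\mathcal L_z(\theta(z))=\sum_{j\ge2}z^jG_j$.

The three terms on the right of \eqref{rec} create a plain, a response and a centred vertex, respectively, and $z$ counts the active ones. By induction, $\theta^{(j)}_a$ is a finite linear combination of functionals of trees with $j$ active vertices and one dangling edge. That edge has index $a$ and carries its factor $T^{-1}$. Consequently $G_j$ is a finite linear combination of $U(\mathcal G)$ over trees with $j$ active vertices. The coefficients do not depend on $(d,L,T)$ or on the choice of $N^\circ$. The first terms are
\begin{align}
\theta^{(1)}&=S/T,\qquad T\theta^{(2)}=-(H-TI)\theta^{(1)}+\int Xu_1^2\,dt,\qquad G_2=|Z|^2,\nonumber\\
G_3+G_4&=-\theta^{(1)\prime}(H-TI)\theta^{(1)}+\tfrac23\int u_1^3\,dN^\circ+T|\theta^{(2)}|^2-\tfrac12\int u_1^4\,dt.\label{G34}
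\end{align}

\begin{lemma}\label{exp}
Under Assumption 1, there is $k=k(\epsilon)\geq4$ such that the following holds with probability tending to one. The function $\mathcal L_1$ has a unique maximizer $\hat\theta^\circ$ on $\Theta_T$, and
\[
\Bigl|\hat\theta^\circ-\sum_{j=1}^k\theta^{(j)}\Bigr|+\Bigl|2\mathcal L_1(\hat\theta^\circ)-\sum_{j=2}^kG_j\Bigr|\le T^{-1}.
\]
Moreover, $\sup_t|X(t)'\hat\theta^\circ|=o_p(1)$.
\end{lemma}

\begin{proof}
For $p\ge2$, $\int u_j^{2p}dt$ is a combination of trees with $2pj$ active vertices. By \eqref{tree}, its mean is at most $Cdq^{pj-1}\le CTq^{pj}$. Take $p$ large and use \eqref{sup}. For any fixed $k$, with probability tending to one,
\[
\sup_t|u_j(t)|\le T^{-j\epsilon/4},\qquad j\le k .
\]
By Lemma~\ref{design}, we may also assume that $\sup|X|\le\sqrt T$ and that the eigenvalues of $H$ and $J$ lie in $[T/2,2T]$.

Let $\tilde\theta(z):=\sum_{j\le k}z^j\theta^{(j)}$. On the disc $|z|\le T^{\epsilon/4}/4$ we have $\sup|X'\tilde\theta(z)|\le1/3$ and $|\tilde\theta(z)|\le1$. So $2\mathcal L_z(\tilde\theta(z))$ and $(\partial_\theta\mathcal L_z)(\tilde\theta(z))$ are analytic there, and bounded by $T^3$ for large $T$. Up to order $k$, their Taylor coefficients are the $G_j$ and zero, respectively. By Cauchy's estimates, both remainders at $z=1$ are at most $T^{-2}$ if $k=k(\epsilon)$ is large.

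On the ball of radius $1/T$ about $\tilde\theta(1)$ we have $\sup|u|\le1/2$. There
\[
-\partial^2_\theta\mathcal L_1=\int\frac{XX'}{(1+u)^2}\,dN^\circ\ge\frac T5I .
\]
Hence $\mathcal L_1$ has a stationary point within $O(T^{-3})$ of $\tilde\theta(1)$, and its value there exceeds $\mathcal L_1(\tilde\theta(1))$ by $O(T^{-5})$. By strict concavity this point is the unique maximizer on $\Theta_T$. The last claim follows from the bounds on the $u_j$.
\end{proof}

\subsection{The leading coefficients}

By Lemma~\ref{vol}, the total weight of the diagrams of lowest order can be found with $(d,L)$ fixed. In the next lemma the constants in the bounds are absolute.

\begin{lemma}\label{coef}
Fix $d\geq 1$ and $L\ge1$, and let $T\to\infty$.

\noindent(i) If $N^\circ=N^*$, then $TE(G_3+G_4)\to\mathsf B:=\frac12d^2+d+\frac16+d^2/(6L)$.

\noindent(ii) If $N^\circ=N$, then $TE(G_3+G_4)\to\mathsf B-\mathsf F$, where $\mathsf F=dL/6+O(L)$.

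\noindent(iii) If $N^\circ=N$ and $b\ge1$, then $E(T\theta_b^{(2)})\to-\frac12\sqrt\delta\,(d\,\I(b=1)+3)$, and $\Var(T\theta_b^{(2)})$ has a limit that is at most $C(d+L)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a general formula.} In this step repeated indices are summed over $0,\dots,d$. Let $\kappa_{abc}:=E(X_aX_bX_c)$, $\mu_4:=E|X|^4$, and
\begin{gather*}
A:=T^{-1/2}(H-TI),\qquad \tilde A_{ab}:=A_{ab}-\kappa_{abc}Z_c,\\
D_{abc}:=T^{-1/2}\Bigl(\int X_aX_bX_c\,dN^\circ-T\kappa_{abc}\Bigr).
\end{gather*}
By finite dependence, $(Z,A,D)$ converges with all moments to a centred Gaussian vector. By \eqref{G34}, up to a term that vanishes in $L^1$,
\begin{align}
T(G_3+G_4)={}&-\sqrt TA_{ab}Z_aZ_b+\tfrac23\sqrt T\kappa_{abc}Z_aZ_bZ_c+|\tilde AZ|^2\nonumber\\
&+\tfrac23D_{abc}Z_aZ_bZ_c-\tfrac12E(X_aX_bX_cX_e)Z_aZ_bZ_cZ_e.\label{five}
\end{align}

For predictable $U,V$ put $\langle U|V\rangle:=\lim T^{-1}\Cov(\int U\,dt,\int V\,dM^\circ)$. With $S_a^-(t):=\int_{[0,t)}X_a\,dM^\circ$, define
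\begin{gather*}
\psi_{ab,c}:=\langle X_aX_b|X_c\rangle,\qquad\omega:=\langle X_aX_b|S_a^-X_b\rangle,\qquad\Psi:=\psi_{ab,b}\psi_{ac,c}+\psi_{ab,c}\psi_{ac,b},\\
p_1:=\langle X_aX_aX_b|X_b\rangle,\qquad p_2:=\langle X_aX_b|X_aX_b\rangle,\qquad p_3:=\kappa_{abc}\psi_{ab,c},
\end{gather*}
and $p_4:=\lim T^{-1}\Cov(J_{ab},J_{ab})$. For $M_U:=\int U\,dM^\circ$, It\^o's formula gives
\begin{align*}
E(M_UM_VM_W)&=E\Bigl(\int UVW\,dt+M_U\!\int VW\,dt+M_V\!\int UW\,dt+M_W\!\int UV\,dt\Bigr),\\
S_aS_b&=J_{ab}+\int(X_aX_b+S_a^-X_b+S_b^-X_a)\,dM^\circ .
\end{align*}
Also $H=J+\int XX'\,dM^\circ$, so $\Cov(\tilde A_{ab},Z_c)\to\psi_{ab,c}$. The two identities give the first two limits below, and the Gaussian moment formula gives the other three:
\begin{align*}
\sqrt T\,E(A_{ab}Z_aZ_b)&\to(\mu_4+2p_1+p_2)+(p_4+p_2+2\omega),\\
\sqrt T\,E(\kappa_{abc}Z_aZ_bZ_c)&\to|\kappa|^2+3p_3,\\
E|\tilde AZ|^2&\to(\mu_4+2p_2+p_4-|\kappa|^2-2p_3)+\Psi,\\
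E(D_{abc}Z_aZ_bZ_c)&\to3\mu_4+3p_1,\\
E(X_aX_bX_cX_e)\,E(Z_aZ_bZ_cZ_e)&\to3\mu_4 .
\end{align*}
On substitution in \eqref{five}, all the $p_i$ cancel:
\begin{equation}\label{bart}
TE(G_3+G_4)\to\tfrac12\mu_4-\tfrac13|\kappa|^2+\Psi-2\omega .
\end{equation}
The first two terms have the form known from empirical likelihood (DiCiccio, Hall and Romano, 1991). Here $\mu_4=(d+1)^2+d(2+1/\delta)$ and $|\kappa|^2=1+3d+d/\delta$, so these terms add up to $\mathsf B$. If $N^\circ=N^*$, stochastic integrals have mean zero given $N$, so $\Psi=\omega=0$. This proves (i).

\emph{Step 2: the feedback terms.} Let $N^\circ=N$. For $x>0$ put $X_b(x;t):=\int_{y<t}e_b(t+x-y)\,dM(y)$, with the conventions $e_0:=0$ and $X_0(x;t):=1$. Then
\begin{gather*}
X_a(s)X_b(s)-\I(a=b)=\int_{t<s}\xi_{ab}(s-t;t)\,dM(t),\\
\xi_{ab}(x;t):=e_a(x)e_b(x)+e_a(x)X_b(x;t)+e_b(x)X_a(x;t).
\end{gather*}
By the It\^o isometry, for any $t>L$,
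\[
\psi_{ab,c}=\int_0^LE\{\xi_{ab}(x;t)X_c(t)\}\,dx,\qquad
\omega=\sum_{a,b}\int_0^LE\{\xi_{ab}(x;t)S_a^-(t)X_b(t)\}\,dx .
\]

For $a,b,c\ge1$ this gives $\psi_{ab,c}=\phi(a,c,b)+\phi(b,c,a)$, where
\[
\phi(a,b,c):=\iint e_a(x)e_b(y)e_c(x+y)\,dx\,dy=\tfrac12\sqrt\delta\;\I(c\in\{a+b-1,a+b\}).
\]
The only other non-zero entries are $\psi_{a0,0}=\psi_{0a,0}=\sqrt\delta$ and $\psi_{aa,0}=1$, for $a\ge1$. Hence $\sum_b\psi_{0b,b}=0$ and
\begin{equation}\label{trace}
\sum_{b=0}^d\psi_{ab,b}=\tfrac12\sqrt\delta\,(d\,\I(a=1)+3),\qquad a\ge1 .
\end{equation}
The first part of $\Psi$ is therefore $dL/4+O(L)$. In the second part, $\sum_{a,b,c}\phi(b,c,a)^2=dL/4$. The other three products of $\phi$'s vanish unless one index is $1$ and the other two agree. They contribute $O(L)$, as do the terms with a zero index. Thus $\Psi=dL/2+O(L)$.

In $\omega$, the terms with a zero index add up to $L$. For $a,b\ge1$, the two factors $dM$ in $S_a^-$ occur at different times. So one must be paired with $X_b(t)$, and the other with a factor in $\xi_{ab}$. These terms add up to the integral over $x,y,p>0$ of
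\begin{multline*}
K(x,y)K(x+p,y+p)+K(x,y)K(x+y+p,p)\\
+K(x,y+p)K(x+p,y)+K(x,p)K(x+y+p,y).
\end{multline*}
By \eqref{K}, each of the last three products is at most $\delta^{-2}$ and has support of volume $O(L\delta^2)$. For the first, let $x,y$ lie in bin $a$. The set of $p$ that move both into a given later bin has length $\delta-|x-y|$, with average $2\delta/3$. The set of $p$ that keep both in bin $a$ has average length $\delta/3$. The integral is thus
\[
\sum_{a=1}^d\bigl\{\tfrac23\delta(d-a)+\tfrac13\delta\bigr\}=\tfrac13dL .
\]
Hence $\omega=dL/3+O(L)$, and \eqref{bart} gives (ii) with $\mathsf F=2\omega-\Psi$.

\emph{Step 3: the estimator.} We have $T\theta_b^{(2)}=-(\tilde AZ)_b+o(1)$ in $L^2$. The limit of the mean follows from \eqref{trace}. By the Gaussian moment formula and Bessel's inequality, the limiting variance is
\[
\sum_c\lim\Var\tilde A_{bc}+\sum_{a,c}\psi_{bc,a}\psi_{ba,c}\le2\sum_c\lim\Var\tilde A_{bc}.
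\]
Now $\sqrt T\tilde A_{bc}=\int(X_bX_c-\sum_a\kappa_{bca}X_a)\,dM+(J_{bc}-EJ_{bc})$. The integrand is the residual from an orthogonal projection of $X_bX_c$, so its second moment is at most $E(X_b^2X_c^2)=1+(2+1/\delta)\I(b=c)$. Use \eqref{varJ} and $1/\delta\le d$, and sum over $c$.
\end{proof}

\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{thLR}}

Let $R$ and $R^*$ denote $\sum_{j=3}^kG_j$ for $N^\circ=N$ and $N^\circ=N^*$. Define $B_T:=ER^*$ and $F_T:=ER^*-ER$. Then $B_T$ is a fixed linear combination of values of unmixed diagrams, and $F_T$ is one of values of mixed diagrams.

All these diagrams have $r\ge1$, and those with $j\ge5$ have $r\ge2$. The combinations of the weights $w$ with $r=1$ are identified by Lemma~\ref{coef}. Lemma~\ref{vol} and \eqref{tree} therefore give
\[
B_T=\mathsf B/T+O(q^2d),\qquad F_T=\mathsf F/T+O(q^2m),
\]
which are the stated formulas.

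For $j\ge3$, $\Var G_j$ is a combination of linked diagrams on two trees, with $r\ge j-2\ge1$. By Lemma~\ref{count}(i),(iii), such a diagram has value $O(qd)$ if $\nu\le1$, and $O(q^3m^2)$ if $\nu=2$. Hence both $R-ER$ and $R^*-ER^*$ are $O_p(\sqrt{qd}+\sqrt q\,dL/T)$. Lemmas~\ref{exp} and~\ref{score} now give \eqref{LR} and \eqref{LRs}, after terms of order $o_p(\sqrt d)$ are absorbed into $\zeta_T$ and $\zeta_T^*$.

If $\tau<\infty$, centre both statistics at $d+B_T$ and divide by $\sqrt{2d}$. The limits are $\mathcal N(-\tau/(6\sqrt2),1)$ and, conditionally, $\mathcal N(0,1)$. This gives the distance and the rejection probability. If $\tau=\infty$, divide by $F_T$ instead. The limits in probability are then $-1$ and $0$, so $\Delta_T\to_p1$ and the rejection probability tends to zero. The last assertion follows by passing to subsequences.\hfill$\square$

\subsection{Proof of Theorem~\ref{thMLE}}

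Joining two dangling edges shows that $T(\theta_b^{(j)})^2$ is a combination of trees with $2j$ active vertices. In each, one full edge has the kernel $e_b(x)e_b(y)\le K(x,y)$ in place of $K$. The diagrams have $r\ge j-1$, and the mixed ones are $O(q^rm)$ by \eqref{tree}.

In an unmixed diagram, adding a common constant to the variables of all design blocks preserves the equations and changes every lag. So a lag of the special edge is linearly independent of the equations. Since it is confined to an interval of length $\delta$, the volume bound in Lemma~\ref{vol} improves by the factor $\delta/L=1/d$. Unmixed diagrams are therefore $O(q^r)$.

For the FIB, Lemma~\ref{exp} now gives $\sqrt T\hat\theta_b^*=Z_b+O_p(\sqrt q)$, and Lemma~\ref{score} gives the conditional limit. For the data,
\[
\sqrt T\hat\theta_b=Z_b+Y+O_p(q\sqrt m+T^{-1/2}),\qquad Y:=\sqrt T\theta_b^{(2)}.
\]
Let $y_1$ and $y_2$ be the limits of the first two moments of $T\theta_b^{(2)}$ for fixed $(d,L)$. Separating the diagrams with $r=1$ gives $EY^2=y_2/T+O(q^2m)$.

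The mean $EY$ is likewise a finite combination of diagrams, with the factor $e_b$ on the dangling edge. Two disjoint copies of such a diagram form a diagram for $Y^2$, with odd $r$ and with the squared value. So each has value $T^{-r/2}\sqrt w\,(1+O(q))$, where $T^{-r}w\le Cq^rm$ and $r\in\{1,3,\dots\}$. Thus $EY=y_1/\sqrt T+O(q^{3/2}\sqrt m)$.

By Lemma~\ref{coef}(iii),
\[
y_1/\sqrt T=-\tfrac12\sqrt{qm}\;\I(b=1)+O(\sqrt q),\qquad (y_2-y_1^2)/T=O(q).
\]
Hence $\Var Y=O(q+q^2m)$, which proves \eqref{MLE}. The limit of $\Delta_{T,1}$ and the final assertion follow as in the proof of Theorem~\ref{thLR}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thEst}}

\emph{Part (i).} For $N^\circ=N$, and for the restricted FIB, the composite statistic equals the simple one minus the LR statistic for the rate within the Poisson model. The latter is $O_p(1)$.

Now let $N^*$ have rate $\hat\mu$. Given $N$, its density relative to the unit Poisson law has second moment $\exp\{T(\hat\mu-1)^2\}=O_p(1)$. So the joint law of $(N,N^*)$ is contiguous to the one used above. The bootstrap statistic therefore still equals
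\[
|Z|^2+B_T+o_p(\sqrt d)+O_p(\sqrt q\,dL/T).
\]
Write $Z=V+v$, where $V:=T^{-1/2}\int X(dN^*-\hat\mu\,dt)$ and $v:=T^{-1/2}(\hat\mu-1)\int X\,dt$. Since $|\int X\,dt|\le\|J\|$, we have $|v|=O_p(1)$. As $v$ depends only on the data, $v'V=O_p(1)$ as well. Finally, Lemma~\ref{clt} applies to $V$ with $\Sigma=\hat\mu J/T$, whose trace is $d+o_p(\sqrt d)$.

\emph{Part (ii).} Let $\hat\lambda:=\lambda(\cdot\,;\hat\theta)$, $\hat J:=\int XX'\hat\lambda^{-1}dt$ and $W:=\hat J^{-1/2}X/\hat\lambda$, so that $\int WW'\hat\lambda\,dt=I$. By Lemmas~\ref{design} and~\ref{exp}, $\|\hat J/T-I\|=o_p(1)$. Also $h:=\sup|W|^2$ satisfies $hd\le T^{-\epsilon}$ with probability tending to one.

Put $V:=\int W(dN^*-\hat\lambda\,dt)$ and $\hat H:=\int WW'\,dN^*$. In the coordinate $y=\hat J^{1/2}(\theta-\hat\theta)$,
\begin{equation}\label{unres}
\ell_T^*(\theta)-\ell_T^*(\hat\theta)=y'V+\int\{\log(1+y'W)-y'W\}\,dN^* .
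\end{equation}
We have $E^*\|\hat H-I\|^2\le\int|W|^4\hat\lambda\,dt\le h(d+1)$. The Poisson moment formula and Bessel's inequality give
\begin{align*}
E^*|(\hat H-I)V|^2={}&\int(|W|^4+|W|^6)\hat\lambda\,dt+\Bigl|\int|W|^2W\hat\lambda\,dt\Bigr|^2\\
&+\sum_{a,b,c}\Bigl(\int W_aW_bW_c\hat\lambda\,dt\Bigr)^2\le4h(d+1).
\end{align*}
For each $t$, $V'W(t)$ is a compensated Poisson integral whose variance and integrand are bounded by $h$. By Lemma~\ref{design}, $W$ takes at most $T^6$ values. Bernstein's inequality thus gives $s_T:=\sup_t|V'W(t)|=O_p(\sqrt h\log T)$. Since $|V|=O_p(\sqrt d)$, it follows that $s_T|V|=o_p(1)$.

The gradient of \eqref{unres} at $y=V$ is
\[
-(\hat H-I)V+\int W\frac{(V'W)^2}{1+V'W}\,dN^* .
\]
When $s_T\le1/2$, the integral has norm at most $2\|\hat H\|s_T|V|$. So the gradient is $o_p(1)$. On the unit ball about $V$, the Hessian is $-I+o_p(1)$ uniformly. By concavity the maximizer is $V+o_p(1)$, and
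\[
LR_T^*=|V|^2-V'(\hat H-I)V+O_p(s_T|V|^2)+o_p(1)=|V|^2+o_p(\sqrt d).
\]
Lemma~\ref{clt} now shows that $(LR_T^*-d)/\sqrt{2d}$ and $\sqrt T(\hat\theta_b^*-\hat\theta_b)$ are each conditionally asymptotically standard normal. For $d\le\sqrt T$ we have $B_T=O(1+q^2m)$, so \eqref{LRs} holds. The remaining conclusions of Theorems~\ref{thLR} and~\ref{thMLE} follow as before.

Finally, the percentile interval for $\sqrt T\theta_1$ has endpoints $\sqrt T\hat\theta_1\pm z_{\alpha/2}+o_p(1)$. Its limiting coverage follows from \eqref{MLE}.\hfill$\square$

\end{document}
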